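# Sharp sample size requirements for ROC curve analysis with non-ignorable missing disease status and no instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under logistic disease and verification models, Hu, Yu and Li (2024) estimate the receiver operating characteristic (ROC) curve and its area (AUC) without an instrumental variable, provided that the biomarker has a non-zero coefficient in the disease model. This article determines how small that coefficient may be. We assume a compact parameter set and a fixed, bounded distribution of the biomarker and covariates that has a density given the discrete covariates. When the coefficient is at least $\delta$ in absolute value and $\delta$ is small, the minimax mean square error for the AUC and the ROC curve has order $\min\{1,(n\delta^6)^{-1}\}$, and their estimators attain it. Their normal approximation for the AUC holds uniformly if and only if $n\delta^{10}\to\infty$. The exponent falls to 8 when the association between the biomarker and verification is bounded away from zero. Below these thresholds, no estimator is uniformly asymptotically normal with a standard deviation of the same or smaller order. When $n\delta^8\to0$, their Wald interval can have limiting coverage at most one half even where the estimator is consistent. A binormal example illustrates the difficulty at a realistic sample size.

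## 1 Introduction

The accuracy of a biomarker is usually reported through its ROC curve and the area under it. If $F_0$ and $F_1$ are the distribution functions of the biomarker among healthy and diseased individuals, these are
$$
ROC(s)=1-F_1\{F_0^{-1}(1-s)\},\quad 0<s<1,\qquad AUC=\int F_0\,dF_1 .
$$
In many studies only some individuals receive the gold standard test, and the decision to verify may depend on the disease itself. The missing disease status is then non-ignorable.

Liu and Zhou (2010) handled such data with two logistic regressions. Yu, Kim and Park (2018) placed the disease regression on the verified individuals, where it can be checked, and assumed an instrumental variable. Liu, Li and Qin (2022) gave general conditions under which models of this form are identifiable without an instrument. Hu, Yu and Li (2024), hereafter HYL, developed the instrument-free approach for ROC analysis. They proposed likelihood-based estimators, proved asymptotic normality at each fixed parameter value, and constructed Wald intervals. Their key condition is that the coefficient $\mu_2$ of the biomarker in the disease model is non-zero.

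This condition leaves three questions open. First, it does not say how many observations a given $\mu_2$ requires, or whether another estimator would need fewer. Second, it does not say when the normal approximation becomes accurate. Third, it does not say whether a short Wald interval can be trusted.

Related questions have been studied in other models. Dufour (1997) and Andrews and Cheng (2012) treat inference near a point of non-identification, and Andrews and Mikusheva (2016) relate the failure of normal approximations to curvature. Sign ambiguities appear in Rotnitzky et al. (2000) for models with singular information, and in Miao, Ding and Geng (2016) for normal outcomes that are missing not at random. More recently, Bücker (2026) studies non-ignorable missingness with a weak instrument. Yang and Wu (2026) obtain exact minimax risks for targets that vanish on a non-identified submodel, with applications to measurement error and networks. To our knowledge, the three questions have not been answered for the instrument-free model.

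We answer them over the class $|\mu_2|\ge\delta$, for a compact parameter set and under the design conditions in the Appendix.

1. For small $\delta$, the minimax mean square error for the AUC, the ROC curve and the non-ignorability parameter $\beta$ has order $\min\{1,(n\delta^6)^{-1}\}$. HYL's estimators attain it, so their worst-case risk can be improved by at most a constant factor.
2. HYL's normal approximation for the AUC holds uniformly exactly when $n\delta^{10}\to\infty$. The threshold is $n\delta^8\to\infty$ for $\beta$, and also for the AUC when the biomarker remains associated with verification. No estimator with a standard deviation of the same or smaller order has a lower threshold.
3. The Wald interval for the AUC is uniformly valid above these thresholds. If $n\delta^8\to0$, its limiting coverage is at most one half along a sequence on which the estimator is consistent.

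The main source of difficulty is that every parameter value has a mirror image with almost the same observed-data distribution. Our lower bounds combine this fact with Le Cam's two-point method. Matching low-order terms of an expansion to build such pairs is familiar from finite mixtures (Chen, 1995; Wu and Yang, 2020).

Section 2 describes the model, the mirror image and the estimators. Section 3 states the main results, Section 4 gives a numerical example, and Section 5 concludes. Proofs are in the supplementary material at the end.

## 2 Model and estimators

### 2.1 Model setup

Let $Y\in\{0,1\}$ be the disease status, $X$ the biomarker and $V$ the covariates. Put $R=1$ if $Y$ is verified and $R=0$ otherwise. Write $Z=(X,V^T)^T$ and $W=(1,Z^T)^T$. We observe $n$ independent copies of $(Z,R,RY)$ from the model
$$
P(Y=1\mid z,R=1)=\frac1{1+\exp(\mu_1+\mu_2x+\mu_3^Tv)},\tag{1}
$$
$$
P(R=1\mid y,z)=\frac1{1+\exp(\psi_1+\psi_2x+\psi_3^Tv+\beta y)}.\tag{2}
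$$
In the theorems, the law of $Z$ is fixed and satisfies Conditions B1 and B2 in the Appendix. The estimators do not use this law, and the lower bounds hold even if it is known.

Let $\eta=(\mu^T,\beta,\psi^T)^T\in\mathbb R^k$. Fix $M\ge1$ and define
$$
\Theta=[-2M,2M]^k,\qquad \Theta(\delta)=\{\eta\in[-M,M]^k:|\mu_2|\ge\delta\}.
$$
With $F$ the distribution function of $X$, the quantity $\zeta=\mathrm{Cov}\{1-R,F(X)\}$ measures the association between the biomarker and verification. Put
$$
\Theta(\delta,\zeta_0)=\{\eta\in\Theta(\delta):|\zeta|\ge\zeta_0\}.
$$
Throughout, $\zeta_0>0$ is fixed and smaller than a constant that depends only on the law of $X$.

### 2.2 Identifiability and the mirror image

Let $S(t)=\log(1+e^t)$ and $\Lambda=S'$. We use the coordinates
$$
a=-\mu_1,\qquad b=-(\mu_2,\mu_3^T)^T,\qquad \gamma=\beta-\mu_1,\qquad \theta=(a,b,\gamma),
$$
so that $b_1=-\mu_2$. Bayes' rule gives
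$$
g_\theta(z,r):=P(Y=1\mid z,R=r)=\Lambda\{ra+(1-r)\gamma+b^Tz\}.
$$
Given $Z=z$, an individual is verified healthy, verified diseased or unverified with probabilities proportional to $1$, $e^{U_1(z)}$ and $e^{U_2(z)}$, where
$$
U_1(z)=a+b^Tz,\qquad U_2(z)=\psi^Tw+S(\gamma+b^Tz).\tag{3}
$$

Since $\psi$ is unknown, only the non-linear part of $S(\gamma+b^Tz)$ carries information on $\gamma$. Its quadratic term is $S''(\gamma)(b^Tz)^2/2$, and $S''$ is even. The sign of $\gamma$ therefore first appears in the cubic term.

**Proposition 1.** *For any $\eta$, define its mirror image $\eta^\dagger$ by*
$$
\mu^\dagger=\mu,\qquad \beta^\dagger=2\mu_1-\beta,\qquad \psi^{\dagger T}w=\psi^Tw+\gamma+\tanh(\gamma/2)\,b^Tz .
$$
*For any law of $Z$, the Kullback–Leibler divergence between the laws of one observation under $\eta$ and $\eta^\dagger$ is at most $E\{(b^TZ)^6\}/7776$.*

For small $b$, the mirror image approximately exchanges the proportions of healthy and diseased individuals among the unverified.

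For some designs the two values cannot be separated at all. Let $X$ be uniform on $[-1,1]$, $V=S(X+1)-S(X-1)$ and $b=(1,0)^T$. Then $X$ is continuous, $1,X,V$ are linearly independent and $\mu_2\neq0$. Yet $(\gamma,\psi_3)=(1,0)$ and $(-1,1)$ give the same functions in (3). Continuity in HYL's Condition C1 must therefore mean more than marginal continuity. Our Condition B1 excludes this example.

### 2.3 Estimation of ROC curve and AUC

Let $\hat\eta$ be a measurable maximizer of the likelihood over $\Theta$, and let $\mathbb P_n$ be the empirical measure. HYL estimate $F_1$ and $F_0$ by weighting $X_i$ in proportion to $g_{\hat\theta}(Z_i,R_i)$ and $1-g_{\hat\theta}(Z_i,R_i)$. Substituting these estimates gives $\widehat{ROC}$ and $\widehat{AUC}$.

For a law $P$ of $(Z,R)$, put $\lambda=Pg_\theta$ and
$$
A(\theta,P)=\frac{\iint I(x'\le x)\,g_\theta(z,r)\{1-g_\theta(z',r')\}\,dP(z,r)\,dP(z',r')}{\lambda(1-\lambda)} .
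$$
Then $AUC=A(\theta,P_\eta)$ and $\widehat{AUC}=A(\hat\theta,\mathbb P_n)$.

Let $\dot l$ be the score and $J$ the Fisher information. Let $\dot A$ be the gradient of $A$ in $\theta$ at $(\theta,P_\eta)$, padded with zeros for $\psi$. The variance in HYL's Theorem 2(a) is
$$
\sigma^2_{AUC}=E\{(\phi+\dot A^TJ^{-1}\dot l)^2\},\tag{4}
$$
where
$$
\phi=\frac{g_\theta}{\lambda}\{F_0(X)-AUC\}+\frac{1-g_\theta}{1-\lambda}\{1-F_1(X)-AUC\}.
$$
We write $\sigma_\beta^2$ for the inverse-information variance of $\hat\beta$.

The plug-in estimator $\hat\sigma_{AUC}$ replaces $(\eta,P_\eta)$ in (4) by $(\hat\eta,\mathbb P_n)$. For $\hat J$ we take the average over the $Z_i$ of the conditional information at $\hat\eta$. The Wald interval is
$$
\widehat{AUC}\pm z_{1-\alpha/2}\,\hat\sigma_{AUC}/\sqrt n ,\tag{5}
$$
taken to be $[0,1]$ if $\hat J$ is singular.

## 3 Lower bounds and asymptotic properties

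The first theorem gives the best possible accuracy. It is proved in Section S2.

**Theorem 1.** *Assume B1 and B2, and put $r_n=\min\{1,(n\delta^6)^{-1}\}$. There are positive constants $c,C,\delta_0$, depending only on $M$ and the law of $Z$, such that for all $n\geq1$ and $0<\delta\le\delta_0$,*
$$
c\,r_n\le\inf_{T_n}\sup_{\Theta(\delta)}E(T_n-AUC)^2\le\sup_{\Theta(\delta)}E(\widehat{AUC}-AUC)^2\le C\,r_n ,
$$
*where the infimum is over all estimators. The same holds for $\beta$, and for the ROC curve under squared supremum-norm loss. The lower bounds remain valid if it is known that $\beta\le-1/4$.*

Knowing that diseased individuals are more likely to be verified therefore does not improve the rate. An instrument does. If $\psi_2=0$ is known and imposed on the likelihood, the risk is at most $C/(n\delta^2)$; see the end of Section S2.

We next consider the normal approximation. Call an estimator $T_n$ of $\tau(\eta)$ *uniformly normal on $\Theta_n$ with scale $\nu_n(\eta)>0$* if
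$$
\sup_{\eta\in\Theta_n}\sup_{t}\Big|P_\eta\big[\sqrt n\{T_n-\tau(\eta)\}\le t\,\nu_n(\eta)\big]-\Phi(t)\Big|\to0 .
$$

**Theorem 2.** *Assume B1 and B2, let $\delta_n\in(0,1]$, and take any row of the following table.*

| Case | $\tau$ | $\hat\tau$ | $\sigma_\tau$ | $\Theta_n$ | $\kappa$ |
|---|---|---|---|---|---|
| I | $\beta$ | $\hat\beta$ | $\sigma_\beta$ | $\Theta(\delta_n)$ | 8 |
| II | $AUC$ | $\widehat{AUC}$ | $\sigma_{AUC}$ | $\Theta(\delta_n,\zeta_0)$ | 8 |
| III | $AUC$ | $\widehat{AUC}$ | $\sigma_{AUC}$ | $\Theta(\delta_n)$ | 10 |

*The following statements are equivalent.*

*(a) $n\delta_n^\kappa\to\infty$.*

*(b) $\hat\tau$ is uniformly normal on $\Theta_n$ with scale $\sigma_\tau$.*

*(c) For some constant $K$, some estimator of $\tau$ is uniformly normal on $\Theta_n$ with a scale $\nu_n\le K\sigma_\tau$.*

The proof is in Section S3, and the exponents can be explained as follows. The error in $\hat\gamma$ can be as large as $n^{-1/2}\delta^{-3}$, which gives the exponent 6. A shift $\Delta$ in $\gamma$ acts like a shift $\Delta/b_1$ in the biomarker, so the model can be linearized when $n^{-1/2}\delta^{-3}\ll\delta$. This gives 8.

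Finally, the AUC can be stationary in $\gamma$ with a second derivative of order $\delta$. Normality then needs $\delta(n^{-1/2}\delta^{-3})^2\ll n^{-1/2}$, which gives 10. This happens in a setting that looks harmless: the prevalence is near one half and verification is almost completely at random.

The last theorem concerns interval (5). It is proved in Section S4.

**Theorem 3.** *Assume B1 and B2, and fix $\alpha\in(0,1)$.*

*(a) In Cases II and III of Theorem 2, if $n\delta_n^\kappa\to\infty$, the coverage of (5) tends to $1-\alpha$ uniformly on $\Theta_n$.*

*(b) If $n\delta_n^8\to0$, there are $\eta_n\in\Theta(\delta_n,\zeta_0)$, for all large $n$, along which $\widehat{AUC}-AUC$ and the length of (5) tend to zero in probability, while the limit superior of the coverage is at most $1/2$.*

## 4 A numerical example

The mirror image also matters at realistic sample sizes, even when the biomarker is binormal with known variance. HYL's Alzheimer's disease application has $n=15{,}564$, about 10% of individuals verified, and an AUC of about 0.61 among the verified. We construct two models with these three features. They fall outside Condition B2 and are analysed directly.

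There are no covariates. Let $P(R=1)=0.1$, $P(Y=1\mid R=1)=0.95$ and $P(Y=1\mid R=0)=q$. With $\bar x=0.36+2.5\log(9/19)$, let
$$
X\mid (Y=y,R=1)\sim N(0.4y,1),\qquad X\mid (Y=y,R=0)\sim N\{\bar x+0.4(y-q),1\}.
$$
Both (1) and (2) hold, with $\beta=\mathrm{logit}\,q-\mathrm{logit}\,0.95-0.4(\bar x-0.4q)$. The AUC is a weighted sum of four normal probabilities, which gives the following values.

| Model | $q$ | $\beta$ | AUC among the verified | AUC |
|---|---|---|---|---|
| 1 (missing at random) | 0.9 | 0 | 0.61 | 0.62 |
| 2 (non-ignorable) | 0.1 | $-4.52$ | 0.61 | 0.77 |

**Proposition 2.** *Let $n=15{,}564$. Every test with level 0.05 under Model 1 has power below 0.16 under Model 2. Every interval that covers the AUC with probability at least 0.95 under both models has, under Model 2, length above 0.14 with probability at least 0.79.*

This is not a reanalysis of the Alzheimer's data, which have a skewed biomarker and several covariates. It shows that a large sample and correctly specified models do not by themselves guarantee a short valid interval.

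## 5 Conclusion

For bounded designs and a compact parameter set, the condition $\mu_2\ne0$ has three sharp quantitative versions. Uniformly consistent estimation needs $|\mu_2|\gg n^{-1/6}$. The uniform normal approximation needs $|\mu_2|\gg n^{-1/8}$ for $\beta$ and $|\mu_2|\gg n^{-1/10}$ for the AUC. HYL's estimators reach all three limits. In practice, it is advisable to restart the likelihood maximization from $\hat\eta^\dagger$ and compare the two fits before reporting a Wald interval.

We have not determined the minimax constant or the normality threshold for $ROC(s)$ at a fixed $s$. The worst-case coverage of (5) on $\Theta(\delta_n)$ between the two ranges of Theorem 3 is also open.

## Appendix: Regularity conditions

**B1.** The covariates split as $V=(V_c,V_d)$, where either part may be absent. The vector $V_d$ takes finitely many values. Given each of them, $Z_c=(X,V_c)$ has a Lebesgue density.

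**B2.** The vector $Z$ is bounded, and $E(WW^T)$ is non-singular.

## References

Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica*, 80:2153–2211.

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica*, 84:1249–1264.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23:221–233.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 65:1365–1387.

Hu, D., Yu, T. and Li, P. (2024). Receiver operating characteristic curve analysis with non-ignorable missing disease status. arXiv:2411.17402.

Liu, D. and Zhou, X.-H. (2010). A model for adjusting for nonignorable verification bias in estimation of the ROC curve and its area with likelihood-based approach. *Biometrics*, 66:1119–1128.

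Liu, Y., Li, P. and Qin, J. (2022). Full-semiparametric-likelihood-based inference for non-ignorable missing data. *Statistica Sinica*, 32:271–292.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association*, 111:1673–1683.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli*, 6:243–284.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48:1981–2007.

Yang, K. and Wu, Y. (2026). Exact global minimax risk near nonidentification. arXiv:2610.32546.

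Yu, W., Kim, J. K. and Park, T. (2018). Estimation of area under the ROC curve under nonignorable verification bias. *Statistica Sinica*, 28:2149–2166.

# Supplementary material

## S1 Preliminary results

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $M$, $\zeta_0$ and the law of $Z$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the law of $Z$, and $u=\gamma+b^Tz$.

Let $\mathcal B$ be a closed ball centred at zero that contains the support of $Z_c$. Let $\|f\|_{\mathcal B,m}$ be the largest absolute value of a derivative of $f$ in $z_c$ of order $0,\dots,m$, over $z_c\in\mathcal B$ and all values of $V_d$. We write $\|f\|_*$ for this norm with one fixed ball and $m=\dim Z_c+2$. It satisfies $\|ff'\|_*\le C\|f\|_*\|f'\|_*$ for any two functions $f,f'$.

Define $D_\Delta(t)=\int_0^1\Lambda(t+\Delta y)\,dy$, so that $S(t+\Delta)-S(t)=\Delta D_\Delta(t)$ and $D_0=\Lambda$.

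**Lemma 1.** *Fix $\mathcal B$, $m$ and a bounded set of values of $(\gamma,\Delta,b)$. There is a constant $C$, depending also on these choices, such that every function $f=D_\Delta(u)-\ell^Tw$, with $\ell$ arbitrary, satisfies*
$$
|b_1|^3+\|f\|_{\mathcal B,m}\le C\|f\| .
$$

*Proof.* Condition on each value of $V_d$, and absorb its contribution into $\gamma$ and the intercept. We may thus assume that $Z$ has a density.

We first show that $|b|^3\le C\|f\|$. Otherwise there is a sequence with $b\ne0$ and $\|f\|/|b|^3\to0$, along which $\gamma$, $\Delta$, $b$ and $e=b/|b|$ converge.

Suppose the limit of $b$ is non-zero. Then the limiting $D_\Delta(u)$ is affine on a set of positive Lebesgue measure, and hence everywhere by analyticity. This is impossible, because $D_\Delta$ is bounded and strictly increasing.

Suppose instead that $b\to0$. Then $f/|b|^3$ is within $O(|b|)$ of a cubic polynomial whose homogeneous parts of degrees two and three are
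$$
D_\Delta''(\gamma)(e^Tz)^2/(2|b|)\qquad\text{and}\qquad D_\Delta'''(\gamma)(e^Tz)^3/6 .
$$
Since $\|\cdot\|$ is a norm on cubic polynomials, $D_\Delta''(\gamma)=D_\Delta'''(\gamma)=0$ at the limit. If the limiting $\Delta$ is non-zero, $(S'',S''')$ takes the same value at $\gamma$ and $\gamma+\Delta$. But $S'''/S''=1-2\Lambda$ is strictly decreasing. If it is zero, then $S'''(\gamma)=S''''(\gamma)=0$. But $S'''$ vanishes only at zero, and $S''''(0)=-1/8$. This proves the claim.

Now let $f_2$ be the quadratic Taylor polynomial of $f$ at $z=0$. Then $\|f-f_2\|_{\mathcal B,m}\le C|b|^3$. Equivalence of norms on quadratics gives $\|f_2\|_{\mathcal B,m}\le C\|f_2\|\le C(\|f\|+|b|^3)$, and the lemma follows. ∎

Let $U=(U_1,U_2)^T$. For $\eta,\eta'\in\Theta$, put $d=d(\eta,\eta')=\|U'-U\|$ and $\Delta=\gamma'-\gamma$, where primes refer to $\eta'$. The derivative of $U$ in the direction $h=(h_a,h_b,h_\gamma,h_\psi)$ is
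$$
\dot U_h=\big(h_a+h_b^Tz,\;\;h_\psi^Tw+h_\gamma\Lambda(u)+\Lambda(u)h_b^Tz\big)^T .
$$
Define $\iota=\iota(\eta)=\min_\ell\|\Lambda(u)-\ell^Tw\|\le1$. From now on $\ell$ is the minimizer, and $\ell_x$ is its coefficient of $x$. By B2, $|\ell|\le C$.

**Lemma 2.** *For $\eta,\eta'\in\Theta$ and all $h$:*

*(a) $\|U'-U\|_*+|a'-a|+|b'-b|+|b_1|^3|\Delta|\le Cd$.*

*(b) $\|\dot U_h\|_*+|h_a|+|h_b|+\iota|h_\gamma|\le C\|\dot U_h\|$.*

*(c) $\iota\ge c\,b_1^2(|\gamma|+|b|)$.*

*(d) If $b_1\ne0$ and $|t|\le|b_1|$, then $\|\Lambda(u+t)-\Lambda(u)-\ell_xt/b_1\|_*\le C\iota|t/b_1|$.*

*Proof.* (a) The first component of $U'-U$ controls $a'-a$ and $b'-b$, by B2. The second component equals $(\psi'-\psi)^Tw+\Delta D_\Delta(u)$ plus a term of $*$-norm at most $C|b'-b|$. Apply Lemma 1 after dividing by $\Delta$, or use B2 if $\Delta=0$.

(b) The argument is the same, with $h_\gamma D_0$ in place of $\Delta D_\Delta$. The definition of $\iota$ gives the bound on $h_\gamma$.

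(c) Let $f=\Lambda(u)-\ell^Tw$. Lemma 1 bounds $\partial_x^2f=b_1^2S'''(u)$ uniformly by $C\iota$. On bounded sets $|S'''(u)|\ge c|u|$, and B2 gives $\|u\|\ge c(|\gamma|+|b|)$.

(d) The function to be bounded is $f(x+t/b_1,v)-f(x,v)$. Apply the mean value theorem and Lemma 1, with both the radius of the ball and $m$ increased by one. ∎

Put $O=(RY,1-R)^T$ and $G(U)=\log(1+e^{U_1}+e^{U_2})$. The log-likelihood of one observation is $l_\eta=O^TU-G(U)$, and $h^T\dot l=\{O-\nabla G(U)\}^T\dot U_h$. On bounded sets, the eigenvalues of $\nabla^2G$ are bounded away from zero and infinity. Hence
$$
h^TJh=E\{\dot U_h^T\nabla^2G(U)\dot U_h\}\asymp\|\dot U_h\|^2,\qquad
cd^2\le \mathrm{KL}\le\chi^2\le Cd^2,\tag{S1}
$$
where the divergences are between $P_\eta$ and $P_{\eta'}$, in either order. In particular, their total variation distance is at most $Cd$.

**Lemma 3.** *For each $\eta\in\Theta$ there is a random variable $\xi_n$ with $E\xi_n^2\le C$ such that, simultaneously for all smooth $f(o,z)$,*
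$$
|(\mathbb P_n-P_\eta)f|\le n^{-1/2}\xi_n\max_o\|f(o,\cdot)\|_* .
$$
*Moreover, $d(\eta,\hat\eta)\le Cn^{-1/2}\xi_n$.*

*Proof.* Take the direct sum, over the finitely many values of $(O,V_d)$, of the Sobolev spaces $H^m(\mathcal B)$. Since $m>\dim Z_c/2$, point evaluations are represented by uniformly bounded elements of this Hilbert space. The centred average of the representers of the $n$ observations has mean squared norm at most $C/n$. The Cauchy–Schwarz inequality gives the first claim.

By Lemma 2(a), $l_{\eta'}-l_\eta$ has $*$-norm at most $Cd$. Thus, with $d=d(\eta,\hat\eta)$, (S1) gives
$$
0\le\mathbb P_n(l_{\hat\eta}-l_\eta)\le-cd^2+Cn^{-1/2}\xi_nd ,
$$
which proves the second claim. ∎

We next record some properties of $A$. As $g_\theta$ is bounded away from 0 and 1, $A$ and its $\theta$-derivatives of any fixed order are bounded. They are also Lipschitz in $P$ for the total variation distance.

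The numerator of $A(\theta,\mathbb P_n)$ is a V-statistic whose kernel is smooth in $\theta$ with bounded derivatives. Hence $A(\theta,\mathbb P_n)$ and each of its $\theta$-derivatives have mean square error at most $C/n$. Hoeffding's decomposition and Sobolev's embedding in $\theta$ give, respectively and uniformly in $\eta$,
$$
\begin{aligned}
A(\theta,\mathbb P_n)-AUC&=\mathbb P_n\phi+O_P(n^{-1}),\\
\sup_{\theta'}|\nabla A(\theta',\mathbb P_n)-\nabla A(\theta',P_\eta)|&=O_P(n^{-1/2}).
\end{aligned}\tag{S2}
$$
Put $\bar F=F(X)-1/2$. For any $P$ under which $X$ has distribution function $F$, the identity $F=\lambda F_1+(1-\lambda)F_0$ gives
$$
A(\theta,P)=\frac12+\frac{P(g_\theta\bar F)}{\lambda(1-\lambda)}.\tag{S3}
$$

**Lemma 4.** *Let $\eta\in\Theta$ have $b_1\ne0$, and let $\dot A_\gamma$ be the $\gamma$-component of $\dot A$.*

*(a) There is a function $\Gamma$ with $c\le\Gamma'\le C$ and $|\Gamma''|\le C$ such that, for $j=1,2$ and $|\gamma'|\le4M$,*
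$$
\partial_\gamma^jA(a,b,\gamma',P_\eta)=\zeta\,\Gamma^{(j)}(\gamma')+O(|b|).
$$
*Consequently, $|\partial_\gamma^2A(a,b,\gamma',P_\eta)|\le C(|\dot A_\gamma|+|b|)$.*

*(b) $\sigma_\beta\asymp1/\iota$, $\ \sigma_{AUC}\asymp1+|\dot A_\gamma|/\iota$, and $\dot A^TJ^{-1}\dot A\le C\sigma_{AUC}^2$.*

*Proof.* (a) Replacing $b$ by zero in the first argument of $A$, with $P_\eta$ held fixed, changes the derivatives by $O(|b|)$. Put $p=\Lambda(a)$, $q=\Lambda(\gamma')$, $\rho=P_\eta(R=1)$ and $\lambda=\rho p+(1-\rho)q$. By (S3), $A(a,0,\gamma',P_\eta)=1/2+\zeta\Gamma(\gamma')$, where
$$
\Gamma=\frac{q-p}{\lambda(1-\lambda)},\qquad
\Gamma'=q(1-q)\Big\{\frac{1-p}{(1-\lambda)^2}+\frac p{\lambda^2}\Big\}\ge c .
$$
Taking $j=1$ and $\gamma'=\gamma$ gives $|\zeta|\le C(|\dot A_\gamma|+|b|)$, which yields the last claim.

(b) For any vector $y$, we have $y^TJ^{-1}y=\sup_h(y^Th)^2/(h^TJh)$. Lemma 2(b) and (S1) therefore give
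$$
\sigma_\beta\le C/\iota,\qquad (\dot A^TJ^{-1}\dot A)^{1/2}\le C(1+|\dot A_\gamma|/\iota).
$$
Since $\phi$ is bounded, the upper bound on $\sigma_{AUC}$ follows. The direction $h^\circ=(0,0,1,-\ell)$ has $\|\dot U_{h^\circ}\|=\iota$, so $\sigma_\beta\ge c/\iota$.

It remains to bound $\sigma_{AUC}$ from below. The covariance of $\phi+\dot A^TJ^{-1}\dot l$ with $h^T\dot l$ is $\dot A^Th+E(\phi\,h^T\dot l)$. This is the directional derivative $\partial_hAUC$, so
$$
|\partial_hAUC|\le C\sigma_{AUC}\|\dot U_h\| .
$$
Taking $h=h^\circ$ gives $|\dot A_\gamma|/\iota\le C(1+\sigma_{AUC})$.

Next let
$$
\bar g=P(Y=1\mid z)=\Lambda\{a+b^Tz+S(\psi^Tw+\beta)-S(\psi^Tw)\},
$$
and put $x_0=E\{\bar g(1-\bar g)X\}/E\{\bar g(1-\bar g)\}$. Move $(a,b_1)$ in the direction $(-x_0,1)$, holding $\beta$, $\psi$ and $\mu_3$ fixed. The derivative of $\lambda$ is zero. By (S3), the derivative of the AUC is
$$
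\frac{E[\bar g(1-\bar g)(X-x_0)\{F(X)-F(x_0)\}]}{\lambda(1-\lambda)}\ge c .
$$
Hence $\sigma_{AUC}\ge c$, and the remaining claims follow. ∎

## S2 Proof of Theorem 1

**Upper bounds.** Lemmas 2(a) and 3, with compactness of $\Theta$, give $E|\hat\theta-\theta|^2\le Cr_n$. This settles $\beta=\gamma-a$. It also settles the AUC, because $r_n\ge1/n$ and
$$
|\widehat{AUC}-AUC|\le C|\hat\theta-\theta|+|A(\theta,\mathbb P_n)-AUC| .
$$

Similarly, $E\|\hat F_y-F_y\|_\infty^2\le Cr_n$ for $y=0,1$. Here we use that the supremum of $|(\mathbb P_n-P)f|$ over a uniformly bounded VC class has second moment at most $C/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The classes are $\{g_\theta I(X\le x)\}_x$ and $\{(1-g_\theta)I(X\le x)\}_x$.

Since $F_0$ is continuous, $|F_0\{\hat F_0^{-1}(1-s)\}-(1-s)|\le\|\hat F_0-F_0\|_\infty$. Also $dF_1/dF_0\le C$. Therefore
$$
\sup_s|\widehat{ROC}(s)-ROC(s)|\le\|\hat F_1-F_1\|_\infty+C\|\hat F_0-F_0\|_\infty ,
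$$
which gives the bound for the ROC curve.

**A family of hard cases.** For $\omega\in\{0,1/2\}$, $0<\delta\le1$ and $|\gamma|\le1/4$, define $\eta_\omega(\gamma)\in\Theta(\delta)$ by
$$
a=\omega,\quad b=(\delta,0,\dots,0)^T,\quad\psi_1=\log2-S(\gamma),\quad\psi_2=\omega-\delta\{\Lambda(\gamma)-1/2\},\quad\psi_3=0 .
$$
Then $U_1$ does not depend on $\gamma$, and
$$
U_2=\log2+(\omega+\delta/2)x+\{S(\gamma+\delta x)-S(\gamma)-S'(\gamma)\delta x\}.
$$
The term in braces is $S''(\gamma)\delta^2x^2/2$ plus a remainder that is $C\delta^3$-Lipschitz in $\gamma$. Moreover, $S''(\gamma)=(2+2\cosh\gamma)^{-1}$ is a smooth function of $\gamma^2$ with non-zero derivative. Thus
$$
d\{\eta_\omega(\gamma),\eta_\omega(\gamma')\}\le C\big(\delta^2|\gamma^2-\gamma'^2|+\delta^3|\gamma-\gamma'|\big).\tag{S4}
$$

Take $\omega=1/2$, so that $\beta=\gamma-1/2\le-1/4$. The log odds of $R=0$ given $z$ are $\log2-S(1/2)+x/2+O(\delta)$. The limit as $\delta\to0$ is strictly increasing in $x$, so $\zeta$ tends to a constant $\zeta_*>0$, uniformly in $\gamma$. The smallness requirement in Section 2.1 is $\zeta_0\le\zeta_*/2$.

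For small $\delta$, this family therefore lies in $\Theta(\delta,\zeta_0)$. Lemma 4(a) gives $\partial_\gamma A\ge c$ when the second argument of $A$ is held fixed. By (S4), changing that argument contributes at most $C\delta^2|\gamma-\gamma'|$. Hence, for $\delta\le\delta_0$,
$$
|AUC\{\eta_{1/2}(\gamma)\}-AUC\{\eta_{1/2}(\gamma')\}|\ge c|\gamma-\gamma'| .\tag{S5}
$$

**Lower bounds.** Consider the mirror pair $\eta_{1/2}(\pm\sqrt{r_n}/4)$. By (S1) and (S4), the Kullback–Leibler divergence between the two samples is at most $Cn\delta^6r_n\le C$. Every test between them then has error probabilities summing to at least $e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6).

The two values of $\beta$ differ by $\sqrt{r_n}/2$. By (S5), the AUCs differ by at least $c\sqrt{r_n}$, and hence so do the ROC curves in supremum norm. Applying the testing bound to the test that selects the value nearer to $T_n$ proves all three lower bounds. ∎

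**The case of an instrument.** If $\psi_2=\psi_2'=0$, then $\partial_x(U_2'-U_2)=b_1'\Lambda(u')-b_1\Lambda(u)$. Lemma 2(a) then gives $|b_1||\Delta|\le Cd$. The proof of the upper bounds now yields the risk bound $C/(n\delta^2)$.

## S3 Proof of Theorem 2

Clearly (b) implies (c).

### S3.1 Statement (a) implies (b)

It suffices to prove convergence in distribution along an arbitrary sequence $\eta=\eta_n\in\Theta_n$. In all three cases $nb_1^8\to\infty$. By Lemma 2(c), $\sqrt n\,\iota\to\infty$.

**Step 1: linearizing the model.** Reparametrize $\eta'$ by the bijection
$$
h(\eta')=\big(\theta'-\theta,\;\psi'-\psi+\ell_x\Delta^2e_1/(2b_1)\big),
$$
where $e_1$ is the unit vector for the intercept $\psi_1$. Suppose $|\Delta|\le|b_1|$. Integrating Lemma 2(d) from $0$ to $\Delta$ gives
$$
\|S(u+\Delta)-S(u)-\Delta\Lambda(u)-\ell_x\Delta^2/(2b_1)\|_*\le C\iota\Delta^2/|b_1| .
$$
Taylor's theorem gives
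$$
\|S(u')-S(u+\Delta)-\Lambda(u)(b'-b)^Tz\|_*\le C|b'-b|(|\Delta|+|b'-b|).
$$
Adding these and using Lemma 2(b), we obtain, with $h=h(\eta')$,
$$
\|U'-U-\dot U_h\|_*\le C\big(|\Delta/b_1|+|b'-b|\big)\|\dot U_h\| .\tag{S6}
$$

Suppose that either $d$ or $\|\dot U_h\|$ is $O(n^{-1/2})$. Lemma 2 gives $b'-b=O(n^{-1/2})$ and $\Delta/b_1=O(n^{-1/2}b_1^{-4})=o(1)$. By (S6), both $d$ and $\|\dot U_h\|$ are then $O(n^{-1/2})$, and the left side of (S6) is $o(n^{-1/2})$. Also $h\to0$ and $\Delta^2/b_1\to0$. Every $h$ with $\|\dot U_h\|=O(n^{-1/2})$ therefore corresponds to a point of $\Theta$ for large $n$.

**Step 2: the maximum likelihood estimator.** Fix $L$. Uniformly over $\|\dot U_h\|\le Ln^{-1/2}$, Step 1 shows that $l_{\eta'}-l_\eta-h^T\dot l$ has $*$-norm $o(n^{-1/2})$. Expanding $G$ shows that its mean is $-h^TJh/2+o(n^{-1})$. By Lemma 3, uniformly over these $h$,
$$
n\mathbb P_n(l_{\eta'}-l_\eta)=nh^T\mathbb P_n\dot l-\tfrac n2h^TJh+o_P(1).
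$$

The quadratic is maximized by $\tilde h=J^{-1}\mathbb P_n\dot l$, and $nE(\tilde h^TJ\tilde h)=k$. By Lemma 3 and Step 1, $\hat h=h(\hat\eta)$ satisfies $n\hat h^TJ\hat h=O_P(1)$. Comparing the likelihood at $\hat h$ and $\tilde h$ gives
$$
n(\hat h-\tilde h)^TJ(\hat h-\tilde h)=o_P(1).
$$
Thus, for any deterministic non-zero vectors $y=y_n$,
$$
y^T\hat h=\mathbb P_n(y^TJ^{-1}\dot l)+o_P\{(y^TJ^{-1}y/n)^{1/2}\}.\tag{S7}
$$

By Lemma 2(b), $|y^TJ^{-1}\dot l|\le C(y^TJ^{-1}y)^{1/2}$. The standardized summands are therefore bounded, and the Lindeberg theorem proves Case I. Lemma 2(b) also gives $\hat\Delta:=\hat\gamma-\gamma=O_P(n^{-1/2}\iota^{-1})$.

**Step 3: the AUC.** We have $|\hat a-a|+|\hat b-b|=O_P(n^{-1/2})$ and $\hat\Delta=o_P(1)$. By (S2), Taylor's theorem and Lemma 4(a),
$$
\widehat{AUC}-AUC=\mathbb P_n\phi+\dot A^T\hat h+O\{(|\dot A_\gamma|+|b|)\hat\Delta^2\}+o_P(n^{-1/2}).
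$$
By (S7), Lemma 4(b) and the Lindeberg theorem, it remains to show that
$$
\frac{|\dot A_\gamma|+|b|}{\sqrt n\,\iota^2\,\sigma_{AUC}}\to0 .\tag{S8}
$$

The term with $|\dot A_\gamma|$ is at most $C/(\sqrt n\,\iota)$, which tends to zero. By Lemma 2(c), the term with $|b|$ is at most $C/(\sqrt n\,b_1^4|b|)$.

In Case III, this last bound tends to zero because $|b|\ge|b_1|$. In Case II, Lemma 4(a) provides $c_0>0$ such that $|b|\le c_0$ implies $|\dot A_\gamma|\ge c$. For such $b$, the second term is bounded by a multiple of the first. For $|b|>c_0$, it is at most $C/(\sqrt n\,b_1^4)$, which tends to zero. This proves (S8).

### S3.2 Statement (c) implies (a)

**Lemma 5.** *Let $T_n$ be uniformly normal on $\Theta_n$ with scale $\nu_n$. Suppose that, along a subsequence, $\eta_n,\eta_n'\in\Theta_n$ and $\sqrt n\,d(\eta_n,\eta_n')\le L$ for a fixed $L\geq 1$. Then, with $C$ not depending on $L$,*
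$$
\limsup\ \sqrt n\,|\tau(\eta_n')-\tau(\eta_n)|/\nu_n(\eta_n)\le CL .
$$

*Proof.* Denote the ratio by $t_n$. By symmetry, suppose that $\tau(\eta_n')\ge\tau(\eta_n)$, and let $\mathcal E=\{T_n>\tau(\eta_n')\}$. Uniform normality gives $P_{\eta_n'}(\mathcal E)\to1/2$ and $P_{\eta_n}(\mathcal E)\le e^{-t_n^2/2}+o(1)$. By the Cauchy–Schwarz inequality and (S1),
$$
P_{\eta_n'}(\mathcal E)^2\le(1+\chi^2)^nP_{\eta_n}(\mathcal E)\le e^{CL^2}P_{\eta_n}(\mathcal E).
$$
Hence $\limsup t_n^2\le2CL^2+2\log4$. ∎

Suppose that (c) holds and (a) fails. Along a subsequence, $n\delta_n^\kappa\le K_1$ for some constant $K_1$. Put $\delta=(K_1/n)^{1/\kappa}\ge\delta_n$ and use the family of Section S2 with this $\delta$. Below, $L\ge1$ is fixed and $n$ is large. Constants may depend on $K$ and $K_1$, but not on $L$.

**Cases I and II.** Here $\sqrt n\asymp\delta^{-4}$. Take the mirror pair $\eta_{1/2}(\pm L\delta)$. By (S4), $\sqrt n\,d\le CL$. The targets differ by at least $cL\delta$, using (S5) in Case II. Lemmas 2(c) and 4(b) give $\nu_n\le C/\iota\le C/(L\delta^3)$.

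The ratio in Lemma 5 is therefore at least $cL^2$. This gives $cL^2\le CL$, which is false for large $L$.

**Case III.** Here $\sqrt n\asymp\delta^{-5}$, and we take $\omega=0$. Let $P_0$ be the law under $\eta_0(0)$. Under $P_0$, $R$ is a fair coin independent of $Z$.

Put $H(\gamma)=A(0,b,\gamma,P_0)$, $m_X=E(X\bar F)>0$ and $t=\Lambda(\gamma)-1/2$. Expanding in $\delta$ gives
$$
P_0(g_\theta\bar F)=\delta m_X(1-2t^2)/4+O(\delta^2),\qquad\lambda(1-\lambda)=(1-t^2)/4+O(\delta).
$$
By (S3),
$$
H(\gamma)=\frac12+\delta m_X\frac{1-2t^2}{1-t^2}+O(\delta^2),
$$
and the first two $\gamma$-derivatives of the remainder are also $O(\delta^2)$. Hence $H'(0)=O(\delta^2)$ and $H''(0)=-\delta m_X/8+O(\delta^2)$. Moreover, $H''\le-c\delta$ on a fixed neighbourhood of zero. It follows that $H'$ has a zero $\gamma_*=O(\delta)$.

Take $\eta_n=\eta_0(\gamma_*)$ and $\eta_n'=\eta_0(\gamma_*+L\delta^2)$. By (S4), $P_{\eta_n}$ is within $C\delta^4$ of $P_0$ in total variation. Therefore, uniformly in $\gamma$,
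$$
\partial_\gamma A(0,b,\gamma,P_{\eta_n})=H'(\gamma)+O(\delta^4).\tag{S9}
$$
At $\eta_n$ we thus have $\dot A_\gamma=O(\delta^4)$ and $\iota\ge c\delta^3$. Lemma 4(b) gives $\nu_n(\eta_n)\le C$.

Again by (S4), $d(\eta_n,\eta_n')\le CL\delta^5$, so $\sqrt n\,d\le CL$. Integrating (S9), and then changing the second argument of $A$ from $P_{\eta_n}$ to $P_{\eta_n'}$, gives
$$
AUC(\eta_n')-AUC(\eta_n)=H(\gamma_*+L\delta^2)-H(\gamma_*)+O(L\delta^5)\le(-cL^2+CL)\delta^5 .
$$
Lemma 5 again forces $cL^2\le CL$, which is false for large $L$. ∎

## S4 Proof of Theorem 3

Write $\widehat{\dot U}_h$ for the derivative of $U$ at $\hat\eta$. Write $\widehat{\dot A}$ for $\nabla A(\hat\theta,\mathbb P_n)$, padded with zeros for $\psi$.

**Part (a).** By Theorem 2, it suffices to show that $\hat\sigma_{AUC}/\sigma_{AUC}\to1$ in probability along any sequence in $\Theta_n$.

Let $Q$ be the invertible linear map that subtracts $\ell_x\hat\Delta h_\gamma/b_1$ from the $\psi_1$-component of $h$. The first component of $\widehat{\dot U}_{Qh}-\dot U_h$ is zero. The second is
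$$
h_\gamma\{\Lambda(\hat u)-\Lambda(u)-\ell_x\hat\Delta/b_1\}+\{\Lambda(\hat u)-\Lambda(u)\}h_b^Tz .
$$
We have $\hat\Delta/b_1=o_P(1)$ and $|\hat b-b|=o_P(\iota)$. By Lemma 2(b) and (d), this function has $*$-norm $o_P(1)\|\dot U_h\|$, uniformly in $h$. Lemma 3 then gives
$$
h^TQ^T\hat JQh=\{1+o_P(1)\}\,h^TJh\qquad\text{uniformly in }h .
$$

By (S2) and Lemma 4(a), $\widehat{\dot A}-\dot A=o_P(1)$, and its $\gamma$-component is $O_P\{n^{-1/2}+(|\dot A_\gamma|+|b|)|\hat\Delta|\}$. Lemma 2(b) and (S8) give
$$
|(\widehat{\dot A}-\dot A)^Th|\le o_P(\sigma_{AUC})\|\dot U_h\|\qquad\text{uniformly in }h .
$$

Let $h_0=J^{-1}\dot A$ and $h_1=(Q^T\hat JQ)^{-1}\widehat{\dot A}$. The last two displays imply that $\|\dot U_{h_1-h_0}\|=o_P(\sigma_{AUC})$. Since $Q^T\widehat{\dot A}=\widehat{\dot A}$, we have $\hat J^{-1}\widehat{\dot A}=Qh_1$. The estimated and true influence functions are therefore
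$$
\hat\phi+\{O-\nabla G(\hat U)\}^T\widehat{\dot U}_{Qh_1}
\qquad\text{and}\qquad
\phi+\{O-\nabla G(U)\}^T\dot U_{h_0}.
$$
The bounds in Section S2 give $\sup|\hat\phi-\phi|=o_P(1)$. Hence these two functions differ uniformly by $o_P(\sigma_{AUC})$. The second is bounded by $C\sigma_{AUC}$, so Chebyshev's inequality applied to the average of its squares completes the proof.

**Part (b).** Put
$$
\delta=\max(\delta_n,n^{-1/7}),\qquad\epsilon=\sqrt n\,\delta^4,\qquad\gamma_n=\delta\epsilon^{-3/4}.
$$
Then $\epsilon\to0$, $n\delta^6\to\infty$, and
$$
\sqrt n\,\delta^3\gamma_n=\epsilon^{1/4}\to0,\qquad\sqrt n\,\delta^2\gamma_n^2=\epsilon^{-1/2}\to\infty,\qquad\gamma_n\to0 .
$$
Consider the pair $\eta_{1/2}(\pm\gamma_n)$. By Theorem 1, $\widehat{AUC}$ is consistent along both sequences. By (S1) and (S4), the total variation distance between the two samples tends to zero. By (S5), the two AUCs differ by at least $c\gamma_n$.

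We show that interval (5) has length $o_P(\gamma_n)$ under either law. Lemmas 2(a) and 3 give $\|\hat U-U\|_*+|\hat b-b|=O_P(n^{-1/2})$. Evaluating $\partial_x^2(\hat U_2-U_2)$ at a point with $x=0$ yields
$$
\delta^2\{S''(\hat\gamma)-S''(\gamma_n)\}=O_P(n^{-1/2}).
$$
Hence $\hat\gamma^2-\gamma_n^2=O_P(n^{-1/2}\delta^{-2})=o_P(\gamma_n^2)$. Also $\hat b_1/\delta\to1$ in probability. By Lemma 2(c), $\iota(\hat\eta)\ge c\delta^2\gamma_n$ with probability tending to one.

By Lemma 2(b) at $\hat\eta$ and Lemma 3, with probability tending to one, $h^T\hat Jh\ge c\|\widehat{\dot U}_h\|^2$ for all $h$. For $h=\hat J^{-1}\widehat{\dot A}$, this gives
$$
\|\widehat{\dot U}_h\|^2\le C\,\widehat{\dot A}^{\,T}h\le C\|\widehat{\dot U}_h\|/\iota(\hat\eta).
$$
Thus $\|\widehat{\dot U}_h\|_*\le C/\iota(\hat\eta)$, and so $\hat\sigma_{AUC}\le C/\iota(\hat\eta)$. The length of (5) is therefore $O_P\{(\sqrt n\,\delta^2\gamma_n)^{-1}\}=o_P(\gamma_n)$.

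It follows that the interval contains both AUCs with probability tending to zero. Since the total variation distance tends to zero, the two coverage probabilities sum to at most $1+o(1)$. Let $\eta_n$ be the member of the pair with the smaller coverage. ∎

## S5 Proofs of Propositions 1 and 2

**Proposition 1.** The mirror image replaces $\gamma$ by $-\gamma$ and leaves $U_1$ unchanged. With $t=b^Tz$,
$$
U_2-U_2^\dagger=S(t+\gamma)-S(t-\gamma)-\gamma-t\tanh(\gamma/2).
$$
This function and its first two derivatives vanish at $t=0$. Since $|S'''|\le1/(6\sqrt3)$, its absolute value is at most $|t|^3/(18\sqrt3)$. As $\partial^2G/\partial U_2^2\le1/4$, the divergence is at most
$$
E\{(U_2-U_2^\dagger)^2\}/8\le E\{(b^TZ)^6\}/7776 .
$$
∎

**Proposition 2.** The two observed-data laws differ only in the distribution of $X$ given $R=0$. Let $\xi$ equal $0.36$ with probability $0.1$ and $-0.04$ otherwise. Then $E\xi=0$ and $E\xi^2=0.0144$.

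Let $\varphi$ be the standard normal density. Given $R=0$, the variable $X-\bar x$ has density $f_1(x)=E\varphi(x+\xi)$ under Model 1 and $f_2(x)=E\varphi(x-\xi)$ under Model 2. We use the standard Hermite expansion for normal mixtures, as in Wu and Yang (2020). Jensen's inequality gives $f_1\ge e^{-0.0072}\varphi$, and
$$
f_2-f_1=2\varphi\sum_{j=3,5,\dots}E(\xi^j)\,\mathrm{He}_j/j! ,
$$
where the $\mathrm{He}_j$ are orthogonal under $\varphi$ with squared norms $j!$.

Here $E\xi^3=0.004608$, and $|E\xi^j|\le0.1(0.36)^j$ for odd $j$. For one observation,
$$
\chi^2(P_2\|P_1)\le0.9\cdot4e^{0.0072}\sum_{j=3,5,\dots}(E\xi^j)^2/j!\le1.29\times10^{-5}.
$$
For $n=15{,}564$, the divergence between the samples is at most $\exp(1.29\times10^{-5}n)-1<0.223$. By the Cauchy–Schwarz inequality, an event of probability at most $0.05$ under Model 1 has probability at most
$$
0.05+(0.223\times0.05\times0.95)^{1/2}<0.16
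$$
under Model 2. This proves the claim about tests.

Now apply this bound to the event that the interval misses the AUC of Model 1. Under Model 2, the interval then contains both AUCs with probability at least $1-0.16-0.05=0.79$. The two AUCs are approximately $0.6228$ and $0.7655$, so they differ by more than $0.14$. ∎
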